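\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf
On the jump linear systems whose mean square stability
is unaffected by time reversal of the Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{assu}{Assumption}
\newtheorem{rema}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\maketitle

\begin{abstract}
The dual of a Markov jump linear system is obtained by transposing its
matrices and running its chain backwards. We ask for which plants the
second step can be omitted, as far as mean square stability is concerned.
For plants of any dimension with three modes in general position, the two
directions of time give the same growth rate for all transition matrices
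if and only if the plant is reciprocal: its matrices are simultaneously
similar to their transposes, up to signs. If the plant is not reciprocal
and a second generic assumption holds, every ball of transition matrices
on which the growth rate crosses one contains a chain that gives
stability in one direction only. For irreducible plants of dimension
$n\geq2$, with no genericity assumption, chains of order $n^2+n-2$ reveal
a difference in growth rates whenever a chain of any order does. The
quadratic dependence on $n$ is optimal.
\end{abstract}

\section{Introduction}
Let $A=(A_1,\ldots,A_N)$ be a family of real $n\times n$ matrices, called
the \emph{plant}, and let $\eta$ be a Markov chain on $\{1,\ldots,N\}$.
For a horizon $\ell$, put $\theta(t)=\eta(\ell-t)$. This note compares
the systems
\begin{equation}\label{eq-sys}
\begin{aligned}
\Phi^+:\quad x(t+1)&=A_{\eta(t)}x(t),\\
\Phi^-:\quad x(t+1)&=A_{\theta(t)}x(t),
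\end{aligned}
\qquad 0\leq t<\ell .
\end{equation}
The first is a standard \emph{Markov jump linear system} (MJLS)
\cite{CFM}. The second was studied by Gutierrez and Costa \cite{GC}, who
proved that transposition turns filtering of an MJLS into control of a
system with the chain reversed. They also noted that the reversal has no
effect when the chain is reversible. We take up the complementary
question: \emph{for which plants does the reversal have no effect on
stability, whatever the chain?}

The effect can be drastic. With $e_1,e_2$ the coordinate vectors, let
$A_1=2e_1e_2'$, $A_2=2e_2e_2'$, $A_3=2e_2e_1'$, and let the chain follow
the cycle $1\to2\to3\to1$. Then $A_3A_2A_1=0$ and $A_1A_2A_3=8e_1e_1'$,
so $\Phi^+$ is deadbeat while $\Phi^-$ is unstable. There is no such
effect if $A_i'=\pm SA_iS^{-1}$ for a common symmetric $S$, which is a
jump version of the reciprocity of linear systems \cite{Willems}.

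Our main result, Theorem \ref{teo-main}, is a converse. If three modes
are in general position, equal growth rates force reciprocity. Under one
more generic assumption, it suffices that the two stability regions
coincide on an arbitrarily small ball in which the growth rate crosses
one. Thus a chain with three states, which has six parameters, tests the
reciprocity of plants of any dimension. General position cannot simply
be dropped. For irreducible plants we show that it can be traded for
memory in the chain, and that the memory needed to reveal an effect of
reversal is of order $n^2$ in the worst case.

The closest results that we know use richer data. Rigidity theorems for
marked length spectra \cite{CD,BCL} recover a representation from
eigenvalues of infinitely many individual products. Morris \cite{Morris}
showed that two irreducible families have the same equilibrium state
exactly when the normalized spectral radii of all corresponding products
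agree. Klep and Vol\v{c}i\v{c} \cite{KV} recover an irreducible linear
pencil from its singular points in matrices of all sizes. A chain on $N$
modes only supplies averages over products, and a stability boundary is
only one level set of the resulting rate. We borrow from \cite{BCL} the
use of traces of spectral projectors under a transversality condition,
and from \cite{HKV} the idea that an irreducible determinant links zero
sets to similarity. The passage from a single level set to reciprocity
uses the symmetry of the Gramians of single-input single-output systems,
known from balanced realizations \cite{FN}.

Section \ref{sec-notation} contains the notation and the assumptions.
Section \ref{sec-boundary} derives trace identities from a shared piece
of stability boundary, and Section \ref{sec-problem} deduces reciprocity
from them. Chains with memory are treated in Section \ref{sec-memory}.
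Section \ref{sec-conclusions} concludes.

\section{Notation and assumptions}\label{sec-notation}
A prime denotes transposition, without conjugation, and
$A'=(A_1',\ldots,A_N')$. We write $\rho$ for the spectral radius and
$[E,F]=EF-FE$. Let $\mathbb S$ be the space of complex symmetric
$n\times n$ matrices, of dimension $m=n(n+1)/2$. A matrix $M$ acts on
$\mathbb S$ by $\hat M(Y)=MYM'$. The map $M\mapsto\hat M$ is
multiplicative, and $\hat M$ determines $M$ up to sign. The adjoint of
$\hat M$ for the form $\Tr(Y_1Y_2)$ is $\widehat{M'}$. If $M$ has
eigenvalues $\lambda_a$, those of $\hat M$ are $\lambda_a\lambda_b$,
$a\leq b$. For any operator $Z$ on $\mathbb S$ and vectors $x,y$,
\begin{equation}\label{eq-rank-one}
\Tr\big(Z\,\widehat{xy'}\big)=y'Z(xx')y .
\end{equation}

Let $\mathcal P$ be the set of $N\times N$ transition matrices
$P=[p_{ij}]$ with positive entries. Balls in $\mathcal P$, and the words
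``almost every'', refer to the affine space of matrices with unit row
sums. The chain is stationary, and $x(0)$ is independent of it with
$\mathbb E\{x(0)x(0)'\}=I$. The \emph{growth rate} of $\Phi^\pm$ is
$$\varrho^\pm(P)=\lim_{\ell\to\infty}\mathbb E\{\|x(\ell)\|^2\}^{1/\ell}.$$
Define the operator $\mathcal U_A$ on $\mathbb S^N$ by
$\mathcal U_{A,i}(Y)=\sum_jp_{ij}\hat A_j(Y_j)$. The second moment
recursions of \cite[Lemma 3.1]{GC} and \cite[Ch. 3]{CFM} give
\begin{equation}\label{eq-rates}
\varrho^-(P)=\rho(\mathcal U_A),\qquad
\varrho^+(P)=\rho(\mathcal U_{A'}).
\end{equation}
A system is \emph{mean square stable} (MS-stable) exactly when its rate
is below one. Since $\mathcal U_A$ preserves the cone of real positive
semidefinite families, its spectral radius is an eigenvalue, with an
eigenvector in that cone.

\begin{defi}
The plant is \emph{reciprocal} if there are a real, symmetric, invertible
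$S$ and signs $\epsilon_i$ with $A_i'S=\epsilon_iSA_i$ for all $i$. It is
\emph{irreducible} if the only subspaces of $\mathbb R^n$ invariant under
all $A_i$ are $\{0\}$ and $\mathbb R^n$.
\end{defi}

A vector $u$ is \emph{cyclic} for $M$ if $(M,u)$ is controllable. In that
case, for each $v$ there is a unique matrix $S$ with
\begin{equation}\label{eq-symmetrizer}
SM=M'S,\qquad Su=v,
\end{equation}
given by $Sf(M)u=f(M)'v$ for polynomials $f$. We call it the
\emph{symmetrizer} of $(M,u,v)$. It is symmetric, because
$(g(M)u)'Sf(M)u=v'f(M)g(M)u$, and it is invertible if $v$ is cyclic for
$M'$.

The two assumptions below place no restriction on $A_4,\ldots,A_N$.

\begin{assu}[general position]\label{as-1}
We have $N\geq3$, and each of $\hat A_1,\hat A_2,\hat A_3$ has $m$
distinct nonzero eigenvalues. With $\mathcal E_i$ the set of spectral
projectors of $\hat A_i$, we have $\Tr(EF)\neq0$ for all
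$E\in\mathcal E_i$, $F\in\mathcal E_j$, $1\leq i<j\leq3$.
\end{assu}

Under Assumption \ref{as-1}, $A_i$ has distinct eigenvalues for $i\leq3$,
and $\hat\Pi\in\mathcal E_i$ for each spectral projector $\Pi$ of $A_i$.
By \eqref{eq-rank-one}, no left eigenvector of one of these three
matrices annihilates a right eigenvector of another. Hence each
eigenvector of one is cyclic for the others, and the plant is
irreducible. The assumption is inherited by $A'$ and by $cA$, $c>0$.

\begin{assu}\label{as-2}
The operators $I-\hat A_i$, $i\leq3$, are invertible. For some spectral
projector $uv'$ of $A_2$, the vector $u$ is cyclic for $W_cW_o$, where
the Gramians $W_c,W_o\in\mathbb S$ solve
$$W_c-A_3W_cA_3'=uu',\qquad W_o-A_3'W_oA_3=vv'.$$
\end{assu}

\begin{rema}
For $N\geq3$, both assumptions hold for almost every plant, and also for
almost every plant made of symmetric matrices. Each requirement is
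ensured by the nonvanishing of a rational function of the entries: take
discriminants and determinants, the product of all $\Tr(EF)$, and the
product of $\det[v'(W_cW_o)^{a+b}u]_{0\leq a,b<n}$ over all $uv'$. So it
is enough to meet the requirements one at a time with symmetric matrices.

This is clear for the eigenvalues. Next, $\Tr(EF)$ is a positive multiple
of some $(U_{ac}U_{bd}+U_{ad}U_{bc})^2$, where $U$ is the orthogonal
change of eigenbasis, and none of these vanishes identically on $SO(n)$.

For cyclicity, take $W>0$ diagonal with distinct entries, and $u$ with no
zero entry and $W-uu'>0$. Let $A_3$ be the positive definite solution of
$A_3WA_3=W-uu'$. Its eigenvalues lie in $(0,1]$. The space $\ker(A_3-I)$
is orthogonal to $u$ and invariant under $W$, so it is trivial. Both
Gramians are multiples of $W$, and $u$ is cyclic for $W^2$. For this
$A_3$ the condition therefore holds for almost every vector $u$, and so
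for almost every orthonormal eigenbasis of $A_2$.
\end{rema}

\section{Properties of the stability boundary}\label{sec-boundary}
Consider
$$\chi_A(P)=\det(I-\mathcal U_A)$$
as a polynomial on the space of complex matrices with unit row sums. It
has degree at most $m$ in each row of $P$. Put
$R_i(s)=\hat A_i(I-s\hat A_i)^{-1}$. Suppose that the graph of the
off-diagonal entries of $P$ has only one cycle,
$i_1\to\cdots\to i_r\to i_1$, and let $\kappa$ be the product of the
entries along it. Factoring out the diagonal blocks gives
\begin{equation}\label{eq-cycle}
\chi_A(P)=\det(I-\kappa R_{i_1}\cdots R_{i_r})
\prod_{l=1}^N\det(I-p_{ll}\hat A_l),
\end{equation}
where $R_l$ is evaluated at $p_{ll}$.

Let $P^\circ$ be $P$ with its first three rows replaced by those of the
identity matrix. If $\mathcal U_A^{>}$ is the block of $\mathcal U_A$
with both indices above three, then
\begin{equation}\label{eq-circ}
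\chi_A(P^\circ)=\det(I-\mathcal U_A^{>})\prod_{i=1}^3\det(I-\hat A_i).
\end{equation}
The first factor is one when $N=3$.

\begin{lema}\label{lem-factor}
Suppose that Assumption \ref{as-1} holds and that $I-\hat A_i$ is
invertible for $i\leq3$. Then $\chi_A=\phi_Ag_A$, where $\phi_A$ is
irreducible over $\mathbb C$ and $g_A$ does not depend on the first three
rows of $P$. Moreover, $\phi_A(P)=0$ whenever $P\in\mathcal P$ and
$\rho(\mathcal U_A)=1$.
\end{lema}
\begin{proof}
Let $\{i,j,k\}=\{1,2,3\}$. Restrict $\chi_A$ to the matrices with
$$\begin{aligned}
(p_{ii},p_{ij},p_{ik})&=(s,\alpha,1-s-\alpha),\\
(p_{ji},p_{jj},p_{jk})&=(1,t,-t),
\end{aligned}$$
with $p_{lk}=1$ for $l\neq i,j$, and with all other entries zero. By
\eqref{eq-cycle}, the restriction is a nonzero constant times
$$\det(I-s\hat A_i)\det(I-t\hat A_j)\det(I-\alpha R_i(s)R_j(t)).$$
Write $\hat A_i=\sum_ax_aE_a$ and $\hat A_j=\sum_by_bF_b$ for the spectral
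decompositions. At $\alpha=0$ this polynomial is the product of the $2m$
distinct linear factors $1-sx_a$ and $1-ty_b$. Each of them comes from
exactly one irreducible factor of $\chi_A$.

At the point $(s,t,\alpha)=(1/x_a,1/y_b,0)$, the derivative in $\alpha$ is
$$-x_ay_b\Tr(E_aF_b)\prod_{c\neq a}\Big(1-\frac{x_c}{x_a}\Big)
\prod_{d\neq b}\Big(1-\frac{y_d}{y_b}\Big)\neq0 .$$
So two factors of $\chi_A$ cannot both vanish there, and $1-sx_a$ and
$1-ty_b$ come from the same one. As $a,b$ are arbitrary, all $2m$ linear
factors come from a single irreducible factor $\phi_{ij}$. It has degree
$m$ in row $i$ and in row $j$, so no other factor depends on these rows.
In particular $\phi_{12}=\phi_{13}$, and we call this factor $\phi_A$.

Now let $P\in\mathcal P$ and $\rho(\mathcal U_A)=1$. Take a positive
semidefinite $Y\neq0$ with $\mathcal U_A(Y)=Y$. All $p_{ij}$ are positive,
so the $Y_i$ have a common range, which is invariant under the plant.
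Hence every $Y_i$ is positive definite. Since $A_1$ is invertible,
$$\sum_{j>3}p_{ij}A_jY_jA_j'<Y_i,\qquad i>3,$$
and so $\rho(\mathcal U_A^{>})<1$. By \eqref{eq-circ},
$g_A(P)=g_A(P^\circ)\neq0$. As $\chi_A(P)=0$, we get $\phi_A(P)=0$.
\end{proof}

\begin{lema}\label{lem-trace}
Under the hypotheses of Lemma \ref{lem-factor}, let
$\mathcal B\subset\mathcal P$ be an open ball. Suppose that $\Phi^+$ and
$\Phi^-$ are MS-stable on the same subset $\Omega$ of $\mathcal B$, and
that $\Omega$ is nonempty and not dense in $\mathcal B$. Then, for
$\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{eq-trace-1}
\Tr\big((I-\hat A_k)^{-1}[E,F]\big)=0,\quad
E\in\mathcal E_i,\ F\in\mathcal E_j,
\end{equation}
and, for $k>3$,
\begin{equation}\label{eq-trace-2}
\Tr\big(\hat A_k[E,F]\big)=0,\quad E\in\mathcal E_1,\ F\in\mathcal E_2 .
\end{equation}
\end{lema}
\begin{proof}
The boundary of $\Omega$ in $\mathcal B$ disconnects $\mathcal B$, and by
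continuity both rates equal one on it. Lemma \ref{lem-factor}, applied to
$A$ and to $A'$, shows that $\phi_A$ and $\phi_{A'}$ vanish there. The
common real zeros of two nonproportional irreducible polynomials have
codimension at least two, so their complement in a ball is connected and
dense. Hence $\phi_A$ and $\phi_{A'}$ are proportional, which gives the
polynomial identity
$$\chi_A(P)\chi_{A'}(P^\circ)=\chi_{A'}(P)\chi_A(P^\circ).$$
If $p_{ab}=0$ for all $a,b>3$, then \eqref{eq-circ} gives
$\chi_A(P^\circ)=\chi_{A'}(P^\circ)\neq0$. For such $P$, therefore,
\begin{equation}\label{eq-chi}
\chi_A(P)=\chi_{A'}(P).
\end{equation}

Choose $P$ with
\begin{equation}\label{eq-choice}
\begin{gathered}
p_{ii}=s,\quad p_{ij}=1-s,\quad p_{jj}=t,\\
p_{jk}=1-t,\quad p_{ki}=\varepsilon .
\end{gathered}
\end{equation}
If $\{i,j,k\}=\{1,2,3\}$, put $p_{kk}=1-\varepsilon$. If $(i,j)=(1,2)$
and $k>3$, put $p_{k3}=1-\varepsilon$ and $p_{33}=1$. In both cases let
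every remaining mode jump to mode $1$.

Both \eqref{eq-cycle} and \eqref{eq-chi} apply. Cancel the factors
$\det(I-p_{ll}\hat A_l)$, which are the same for $A$ and $A'$, and take
adjoints in the determinant belonging to $A'$. This gives
$$\det(I-\kappa R_iR_jR_k)=\det(I-\kappa R_kR_jR_i),$$
where $\kappa=\varepsilon(1-s)(1-t)$. Differentiating at $\varepsilon=0$
yields
$$\Tr\big(Z[R_i(s),R_j(t)]\big)=0,$$
with $Z=(I-\hat A_k)^{-1}-I$ in the first case and $Z=\hat A_k$ in the
second. Now $R_i(s)=\sum_ax_a(1-sx_a)^{-1}E_a$, with linearly independent
coefficient functions, and likewise for $R_j(t)$. Since commutators have
zero trace, \eqref{eq-trace-1} and \eqref{eq-trace-2} follow.
\end{proof}

\section{The reversal problem}\label{sec-problem}
\begin{teo}\label{teo-main}
A reciprocal plant satisfies $\varrho^+(P)=\varrho^-(P)$ for all
$P\in\mathcal P$. If a plant satisfies Assumption \ref{as-1} and is not
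reciprocal, then:
\begin{itemize}
\item[(a)] $\varrho^+(P)\neq\varrho^-(P)$ for almost every
$P\in\mathcal P$;
\item[(b)] if Assumption \ref{as-2} also holds, every open ball in
$\mathcal P$ on which $\varrho^+$ or $\varrho^-$ takes values both below
and above one contains a $P$ for which exactly one of $\Phi^+,\Phi^-$ is
MS-stable.
\end{itemize}
\end{teo}
\begin{proof}
For a reciprocal plant, $\hat S$ conjugates $\mathcal U_A$ to
$\mathcal U_{A'}$, and \eqref{eq-rates} gives the first claim. For the
rest, we suppose that (a) or (b) fails and prove reciprocity. Scalar
plants are reciprocal, so let $n\geq2$.

Fix a spectral projector $uv'$ of $A_2$, taking the one in Assumption
\ref{as-2} in the case of (b). Let $S$ be the symmetrizer of $(A_1,u,v)$,
which is invertible. Suppose that an operator $Z$ satisfies
$\Tr(Z[E,F])=0$ for all $E\in\mathcal E_1$, $F\in\mathcal E_2$. We claim
that
\begin{equation}\label{eq-key}
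v'Z(\xi\xi')v=\xi'S\,Z(uu')\,S\xi,\qquad \xi\in\mathbb C^n .
\end{equation}
Indeed, write $\xi=Mu$ with $M$ a polynomial in $A_1$, so that
$M'v=S\xi$. The operator $\hat M$ commutes with $\hat A_1$, which has
simple spectrum, so it lies in the span of $\mathcal E_1$. With
$F=\widehat{uv'}$ we get $\Tr(Z\hat MF)=\Tr(ZF\hat M)$. By
\eqref{eq-rank-one}, this is \eqref{eq-key}.

\emph{Step 1: if (b) fails, then $SA_3=A_3'S$.}
Lemma \ref{lem-trace} applies. Taking $Z=(I-\hat A_3)^{-1}$ in
\eqref{eq-key} gives $W_o=SW_cS$. Let $S_3$ be the symmetrizer of
$(A_3,u,v)$. Multiplying the equation of $W_c$ by $S_3$ on both sides
shows that $S_3W_cS_3$ solves the equation of $W_o$. So also
$W_o=S_3W_cS_3$. For both $T=S$ and $T=S_3$ we now have
$$T(W_cW_o)=TW_cTW_cT=(W_cW_o)'T,\qquad Tu=v .$$
Since $u$ is cyclic for $W_cW_o$, uniqueness in \eqref{eq-symmetrizer}
gives $S=S_3$.

\emph{Step 2: if (a) fails, then $SA_3=A_3'S$.}
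The set where the rates agree is semialgebraic and has positive measure,
so it contains a ball $\mathcal B$. The common rate is positive because
$A_1$ is invertible.

We first show that it is not constant on $\mathcal B$. Otherwise, after
scaling the plant, $\chi_A$ vanishes identically. Apply \eqref{eq-cycle}
to the matrix \eqref{eq-choice} with $(i,j,k)=(1,2,3)$. As
$\varepsilon\to0$, the operator $\varepsilon R_3(1-\varepsilon)$ tends to
the spectral projector $G$ of $\hat A_3$ at the eigenvalue one, with
$G=0$ if there is no such eigenvalue. As $G$ has rank at most one, the
limit is
$$(1-s)(1-t)\Tr\big(R_1(s)R_2(t)G\big)=1 .$$
Thus $G\in\mathcal E_3$, and $\Tr(EFG)=0$ whenever $F\in\mathcal E_2$ and
$E\in\mathcal E_1$ belongs to an eigenvalue other than one. Such an $E$
exists because $m>1$. But $\Tr(EFG)$ is a product of three pairings of
left and right eigenvectors, all nonzero by Assumption \ref{as-1}. This
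is a contradiction.

Multiplying the plant by $c$ multiplies the rates by $c^2$. Hence Lemma
\ref{lem-trace} applies to $cA$ for infinitely many $c>0$, and the
rational function $\Tr((I-c^2\hat A_3)^{-1}[E,F])$ vanishes identically
for $E\in\mathcal E_1$, $F\in\mathcal E_2$. Its residues show that
\eqref{eq-key} holds with $Z=\hat\Pi$, for every spectral projector $\Pi$
of $A_3$. That is, $(v'\Pi\xi)^2=(\xi'S\Pi u)^2$ for all $\xi$, so
$$\Pi'v=\pm S\Pi u .$$
Multiply on the left by $u'$. Since $u'S=v'$ and $v'\Pi u\neq0$, the sign
is plus. The vectors $\Pi u$ form an eigenbasis of $A_3$, and $S$ maps
each of them to an eigenvector of $A_3'$ with the same eigenvalue. Hence
$SA_3=A_3'S$. For the last step, replace $A$ by a multiple to which Lemma
\ref{lem-trace} applies.

\emph{Step 3: the other modes.}
Equip $\mathbb S$ with the nondegenerate symmetric form
$\beta(Y_1,Y_2)=\Tr(SY_1SY_2)$. The adjoint of $\hat M$ for this form is
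$\widehat{S^{-1}M'S}$, so $\hat A_1$ and $\hat A_3$ are self-adjoint.

Suppose that $\hat A_i,\hat A_j$ are self-adjoint, with $i\neq j$ both at
most three. Their spectral projectors have the form $E=\beta(e,\cdot)e$
and $F=\beta(f,\cdot)f$, where $e$ and $f$ run through two bases of
$\mathbb S$. For any operator $Z$,
$$\Tr(Z[E,F])=\beta(e,f)\big(\beta(f,Ze)-\beta(Zf,e)\big),$$
and $\beta(e,f)^2=\Tr(EF)\neq0$. If all these traces vanish, then $Z$ is
self-adjoint.

By \eqref{eq-trace-1} with $(i,j)=(1,3)$, the operator
$(I-\hat A_2)^{-1}$ is self-adjoint, and so is $\hat A_2$. By
\eqref{eq-trace-2}, the same holds for $\hat A_k$, $k>3$. Hence
$A_i'S=\epsilon_iSA_i$ for all $i$, with $\epsilon_i=\pm1$. The real and
imaginary parts of $S$ satisfy the same equations. The polynomial
$\det(\mathrm{Re}\,S+\tau\,\mathrm{Im}\,S)$ is nonzero at
$\tau=\sqrt{-1}$, and therefore at some real $\tau$. This gives a real
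symmetric invertible solution.
\end{proof}

\begin{rema}
Let $A_i=A_i^0+B_iK_i$ be a closed loop. The transposed gains define an
observer whose error matrices are $A_i'$. When both are driven by $\eta$,
the regulator has rate $\varrho^+$ and, by \eqref{eq-rates}, the observer
has rate $\varrho^-$. So among loops in general position, the reciprocal
ones are exactly those for which transposition alone preserves the rate
for every chain.
\end{rema}

\begin{rema}\label{rem-commute}
Irreducibility cannot replace Assumption \ref{as-1}. Let $A_2,\ldots,A_N$
commute and let $A_1$ be arbitrary. For small $z$, a Schur complement
gives
$$\det(I-z\mathcal U_A)=\delta\,\det(I-\Psi\hat A_1),$$
where $\delta$ is the determinant of the block of modes $2,\ldots,N$, and
$\Psi$ is a power series in $\hat A_2,\ldots,\hat A_N$. By commutativity,
transposing the plant preserves $\delta$ and replaces $\Psi$ and
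$\hat A_1$ by their adjoints. The determinant is unchanged, so
$\varrho^+=\varrho^-$ on $\mathcal P$.

Now let $n\geq3$, let $A_2$ be diagonal with distinct positive entries,
and let $A_1=[a_{ij}]$ have no zero entry. The plant is irreducible.
Reciprocity would force $S$ to be diagonal and hence
$|a_{12}a_{23}a_{31}|=|a_{21}a_{32}a_{13}|$, which need not hold.
\end{rema}

\section{The reversal problem for chains with memory}\label{sec-memory}
For a word $w=w_1\cdots w_\ell$ in the modes, let
$A_w=A_{w_1}\cdots A_{w_\ell}$ and let $\bar w$ be the reversed word. A
\emph{chain of order $k$} chooses each mode with a positive probability
that depends on the last $k$ modes. It is an ordinary chain on the de
Bruijn graph, whose vertices and edges are the words of lengths $k$ and
$k+1$. Formula \eqref{eq-rates} remains valid when each vertex carries
the matrix of its last letter.

\begin{defi}
The plant is \emph{insensitive at order $k$} if $\varrho^+=\varrho^-$ for
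every chain of order $k$.
\end{defi}

\begin{lema}\label{lem-periodic}
If the plant is insensitive at order $k$, then
$\rho(A_w)=\rho(A_{\bar w})$ for every word $w$ of length $k$.
\end{lema}
\begin{proof}
Choose deterministic transitions that follow the cycle of $www\cdots$ and
lead every other vertex into that cycle. The spectral radii of
$\mathcal U_A$ and $\mathcal U_{A'}$ are then $\rho(A_w)^{2/k}$ and
$\rho(A_{\bar w})^{2/k}$. These transitions are a limit of chains of
order $k$, so the two numbers agree by continuity.
\end{proof}

Let the plant be irreducible, with $n\geq2$, and put $L=\sum_i\hat A_i$.
A positive semidefinite eigenvector of $L$ has invariant range, so it is
positive definite. In particular $\rho(L)>0$, and we scale the plant so
that $\rho(L)=1$. There are then $X,Y>0$ with
$$\sum_iA_iXA_i'=X,\quad \sum_iA_i'YA_i=Y,\quad \Tr(XY)=1 .$$
The eigenvalue one is geometrically simple, since a second real fixed
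point could be combined with $X$ to give a nonzero, singular,
semidefinite one. It is algebraically simple because $\Tr(XY)\neq0$. The
formula
$$\mu(w)=\Tr(YA_wXA_w')$$
defines a stationary law on mode sequences, the Kusuoka measure
\cite{Kusuoka,Morris}. It is bounded above and below by positive
multiples of $\|A_w\|^2$. The Kusuoka measure of $A'$ is
$w\mapsto\mu(\bar w)$.

In the next theorem, the link between (ii)--(iv) follows the lines of
\cite{Morris}. The point is that one fixed order suffices.

\begin{teo}\label{teo-upper}
For an irreducible plant of dimension $n\geq2$, the following are
equivalent:
\begin{itemize}
\item[(i)] it is insensitive at order $n^2+n-2$;
\item[(ii)] $\mu(w)=\mu(\bar w)$ for all words of length $n^2+n-1$;
\item[(iii)] for some $c$, $\|A_{\bar w}\|\leq c\|A_w\|$ for all words;
\item[(iv)] it is insensitive at every order.
\end{itemize}
\end{teo}
\begin{proof}
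Assume (i). Put $k=2m-2=n^2+n-2$ and fix a word $\omega$ of length $k+1$.
Give the edge $\omega$ weight $e^\tau$ and every other edge weight one.
Let $\Lambda_A(\tau)$ be the logarithm of the spectral radius of
$\mathcal U_A$ formed with these weights. By the Perron--Frobenius
theorem, the weight matrix is a positive multiple of a diagonal conjugate
of a transition matrix. Hence (i) gives $\Lambda_A=\Lambda_{A'}$.

Closed walks of length $\ell$ correspond to words of length $\ell$. So at
$\tau=0$ the powers of $\mathcal U_A$ and of $L$ have the same traces,
and one is an algebraically simple eigenvalue of $\mathcal U_A$. The
spectral radius is continuous and is always an eigenvalue. Therefore
$\Lambda_A$ is differentiable at zero.

Let $\nu(w)$ count the occurrences of $\omega$ in $w$. By Jensen's
inequality,
$$\Lambda_A(\tau)=\lim_{\ell\to\infty}\frac1\ell
\log\sum_{|w|=\ell}\mu(w)e^{\tau\nu(w)}\geq\tau\mu(\omega),$$
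with equality at zero. The derivative at zero is thus $\mu(\omega)$. For
$A'$ it is $\mu(\bar\omega)$, and (ii) follows.

Assume (ii). It extends to shorter words by summation, and we apply the
usual dimension argument for automata \cite{Paz}. We have
$\mu(w)-\mu(\bar w)=y'M_wx$ for fixed vectors $x,y$, where
$M_i=\hat A_i\oplus\widehat{A_i'}$ has size $2m$. The spaces
$\mathrm{span}\{M_wx:|w|\leq j\}$ increase strictly until they become
constant, which happens by $j=2m-1$. Hence $\mu(w)=\mu(\bar w)$ for all
$w$, and this gives (iii).

Applying (iii) to $w$ and to $\bar w$ and taking expectations gives (iv),
which contains (i).
\end{proof}

The order in Theorem \ref{teo-upper} is optimal up to a constant factor,
even with two modes.

\begin{teo}\label{teo-lower}
For every odd $d\geq3$ there is an irreducible plant with $N=2$ and
$n\leq4d+6$ that is insensitive at order $d^2+2d-1$, but not at every
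order.
\end{teo}
\begin{proof}
Put $k=d(d+2)-1$, which is even. Let $J$ be the $2\times2$ matrix that
exchanges the coordinates. For $a\geq0$ define
$$\begin{aligned}
h(a)&=1-2\cdot\mathbf 1_{\{d\,\mid\,a+1\}}
      -2\cdot\mathbf 1_{\{d+2\,\mid\,a+1\}},\\
H(a)&=J^a\diag(h(a),1).
\end{aligned}$$
Since $d$ and $d+2$ are coprime, $h(a)=\pm1$ for $a<k$. With
$D=\diag(-3,1)$ we have
$$H(1)=J,\qquad H(k)=D,\qquad H(2k+1)=JD .$$
The sequence $H$ is the sum of $J^a$ and of two sequences supported on
the first column, with periods $2d$ and $2d+4$. So it has a minimal real
realization $H(a)=CA_1^aB$ of dimension $n\leq4d+6$. Put $A_2=BC$.

Let $V\neq\{0\}$ be invariant under the plant. Observability gives
$CV\neq\{0\}$. The space $CV$ is invariant under $J$ and $D$, so it is
$\mathbb R^2$. Then $V$ contains the range of $B$, and controllability
gives $V=\mathbb R^n$. Thus the plant is irreducible.

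Write $1^a$ for a run of $a$ ones. For $w=1^{a_1}2\cdots1^{a_r}2$, the
nonzero eigenvalues of $A_w$ are those of $H(a_1)\cdots H(a_r)$. For
$\bar w$ the order of the factors is reversed. With
$(a_1,a_2,a_3)=(1,k,2k+1)$ the two products are $-3I$ and $JD^2J$, of
spectral radii $3$ and $9$. By Lemma \ref{lem-periodic}, the plant is not
insensitive at every order.

Now fix a chain of order $k$. Let $q(w)$ be the product of its transition
probabilities over $|w|$ steps of $www\cdots$. Then
$$\Tr\mathcal U_A^\ell=\sum_{|w|=\ell}q(w)\Tr\hat A_w,$$
and $\Tr\mathcal U_{A'}^\ell$ is the same sum with $\hat A_{\bar w}$ in
place of $\hat A_w$. The word $1^\ell$ contributes equally to both. The
summands are invariant under rotation. So the words with $r\geq1$ letters
$2$ contribute $\ell/r$ times the sum over the words
$1^{a_1}2\cdots1^{a_r}2$ of length $\ell$.

Group the latter words by $b_j=\min(a_j,k)$. Within a group, $q(w)$ is a
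constant times $\prod_j\gamma^{a_j-b_j}$, where $\gamma$ is the
probability of mode $1$ after $1^k$. Up to that constant, the sum over
the group is the coefficient of $z^\ell$ in $\Tr(Z_{b_1}\cdots Z_{b_r})$,
where
$$\begin{aligned}
Z_b&=z^{b+1}\widehat{H(b)}\quad(b<k),\\
Z_k&=\sum_{a\geq k}z^{a+1}\gamma^{a-k}\widehat{H(a)} .
\end{aligned}$$
For $A'$ the factors appear in reverse order.

These operators act on symmetric $2\times2$ matrices, and preserve both
the off-diagonal line and the diagonal plane. On the line they commute.
On the plane, $\widehat{H(b)}=\hat J^b$ for $b<k$. There the product is a
scalar multiple of a word in just two $2\times2$ matrices, $\hat J$ and
$Z_k$. The trace of such a word is unchanged by reversal. Indeed, a
generic pair of $2\times2$ matrices becomes symmetric after diagonalizing
one of them and rescaling the basis over $\mathbb C$, and the general
case follows by continuity.

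Hence $\Tr\mathcal U_A^\ell=\Tr\mathcal U_{A'}^\ell$ for all $\ell$, and
the two rates agree.
\end{proof}

\begin{rema}\label{rem-undecidable}
Without irreducibility, no computable order suffices. It is undecidable
whether a pair $B_1,B_2$ of rational matrices has joint spectral radius
at most one \cite{BT}. That property fails exactly when $\rho(B_w)>1$ for
some word $w$ \cite{BW}. With $e_1,e_2,e_3$ the basis of $\mathbb R^3$,
put
$$\begin{gathered}
A_i=1\oplus(e_1e_2'\otimes B_i),\quad i=1,2,\\
A_3=1\oplus(e_2e_3'\otimes I),\quad A_4=1\oplus(e_3e_1'\otimes I).
\end{gathered}$$
If the joint spectral radius is at most one, both rates equal one for
every chain. If $\rho(B_w)>1$, insert the letters $3,4$ after each letter
of $w$. The resulting product has spectral radius above one, while the
reversed product is $1\oplus0$. By Lemma \ref{lem-periodic},
insensitivity at every order is undecidable for rational plants.
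Insensitivity at a given order is a first order sentence over the reals,
and so is decidable. Hence no sufficient order can be computed from the
plant. Table \ref{tab} collects the three cases.
\end{rema}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
PLANTS & ORDER NEEDED & CRITERION\\
\hline
general position & $1$ & reciprocity\\
irreducible & $\Theta(n^2)$, worst case & $\mu(w)=\mu(\bar w)$\\
all rational & not computable & undecidable\\
\hline
\end{tabular}
\caption{Testing insensitivity to time reversal at every order.}
\label{tab}
\end{table}

\section{Concluding remarks}\label{sec-conclusions}
For plants with three modes in general position, the time reversal in the
duality of \cite{GC} leaves all mean square growth rates unchanged
exactly when the plant is reciprocal. Under Assumption \ref{as-2}, one
small piece of the stability boundary already decides the matter. For
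irreducible plants, the direction of time can stay hidden from chains of
order about $n^2/16$, but if it is hidden at order $n^2+n-2$, it is hidden
at every order.

We have not classified the plants outside general position that are
insensitive at order one, and Remark \ref{rem-commute} shows that
reciprocity is not the only mechanism there. We do not know whether the
cyclicity condition in Assumption \ref{as-2} can be removed. The results
concern stability and growth rates, and make no claim about equality of
optimal quadratic costs.

\end{document}
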